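# A Short Convergence Proof for Distributed Secondary Frequency Control and Average-SoC Estimation of Droop-Controlled BESSs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Wang and Chen proposed an asymptotic and a finite-time scheme by which battery energy storage systems (BESSs) estimate their average power and State of Charge (SoC) and restore their frequency. We derive both convergence theorems from one elementary inequality. The setting is theirs: a constant load and a fixed connected undirected graph in which some unit receives the reference frequency. The asymptotic SoC limit assumes bounded SoCs. The finite-time SoC estimate assumes bounded powers and their lower bound on the estimator gain. Our estimates hold along every solution for as long as it exists. The proof also shows that any positive gain suffices in the finite-time frequency controller. Two settling-time formulas in the original proof are shown to be too small, and valid ones are supplied.

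## Nomenclature

| Symbol | Meaning |
|---|---|
| $E_i,\ P_i$ | SoC and proportional output power of unit $i$ |
| $E_a,\ P_a$ | average SoC and average load power |
| $\hat E_i,\ \hat P_i$ | local estimates of $E_a$ and $P_a$ |
| $\omega_i,\ \omega_i^*,\ \omega^r$ | actual, nominal and reference frequency |
| $\mathbf 1,\ \Pi$ | all-ones vector, orthogonal projection onto $\mathbf 1^\perp$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_\infty$ | Euclidean norm, maximum norm |

Dropping the index $i$ gives the stacked vector.

## 1. Introduction

Batteries that deliver power in proportion to their SoCs run empty together. To follow this rule without a central controller, each unit must estimate the average SoC and the average load. Zhang, Liu, Wang and Chen [1] combine such estimators with droop control and secondary frequency control. Their main results concern an asymptotic scheme [1, Theorem 1] and a finite-time scheme [1, Theorem 2].

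The components come from the consensus literature. The asymptotic SoC estimator is due to Kia, Cortés and Martínez [2] and extends that of Spanos, Olfati-Saber and Murray [3]. Signum estimators of a moving average are treated in [4, 5], fractional-power consensus in [6], and signum tracking of a leader in [7, 8].

However, analysing each component with its own tools makes the argument long. The proofs in [1] use seven quoted lemmas, four Lyapunov computations, a $2n$-dimensional state-space model and a generalized inverse. The asymptotic SoC bound is imported from [2], where it is obtained from an explicit block transition matrix. The finite-time frequency argument needs a bound on the speed of the power estimator at all times.

We use a single estimate for the norm of an error. The estimate itself is standard for homogeneous gradient flows: see [9, Corollary 2.3] for the unforced case and [6] for its use in consensus. We prove it in a few lines, so no cited result is needed. The contributions are as follows.

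1. All six loops of the two schemes are reduced to one equation. Two observations do this. The prescribed initialization makes one state of the asymptotic SoC estimator redundant, and the finite-time frequency loop need only be examined after the power estimates agree.
2. Both theorems follow under the hypotheses of [1], restated in Sections 2 and 3. For solutions defined for all time with bounded SoCs, the asymptotic SoC error tends to zero. The condition $\beta_2>\phi$ on the finite-time frequency gain is relaxed to $\beta_2>0$.
3. As a supplement, the settling times are corrected. Under the original condition on $\beta_2$, the settling time of the frequency loop is expressed exactly in terms of that of the power estimator.

Section 2 states the model. Section 3 contains the complete proofs of both theorems. Section 4 treats the settling times, and Section 5 concludes.

## 2. The Description of the BESS Network and Problem Statement

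### 2.1 Droop control with SoC-based power allocation

The network has $n\ge2$ units, governed by [1, (5)]:

$$\dot E_i=-\frac{P_i}{3600},\qquad P_i=\frac{E_i}{\hat E_i}\hat P_i,\qquad \omega_i=\omega_i^*-\hat P_i. \tag{1}$$

Here $E_a=\frac1n\mathbf 1^TE$. The load is constant and the power estimator starts at $\hat P(0)=P(0)$, so $P_a=\frac1n\mathbf 1^T\hat P(0)$.

A *solution* has locally absolutely continuous states on an interval starting at $0$ and satisfies the equations almost everywhere (a.e.). The value $\operatorname{sign}(0)$ may be any number in $[-1,1]$, so Filippov solutions are included. All estimates refer to times in this interval.

The allocation law in (1) requires $\hat E_i\ne0$. To cover depletion, we also allow unit $i$ to be disconnected at a time $\tau_i\le\infty$. For $t<\tau_i$ we have $\hat E_i\neq0$ and the allocation law holds. Afterwards $P_i=0$, while the unit's controllers keep running. The model of [1] is the case in which every $\tau_i=\infty$.

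### 2.2 Control objectives

Define the errors

$$\Delta P=\hat P-P_a\mathbf 1,\qquad \Delta\omega=\omega-\omega^r\mathbf 1,\qquad \Delta E=\hat E-E_a\mathbf 1 .$$

**Problem 1.** Achieve $\Delta P\to0$, $\Delta\omega\to0$ and $\limsup_{t\to\infty}\|\Delta E\|_\infty\le\epsilon$ for a prescribed $\epsilon>0$. The problem is solved *in finite time* if all three errors vanish from some time on.

## 3. Analysis of the Distributed Secondary Control Schemes

### 3.1 Graph theory

As in [1], edges have unit weight. Let $C$ be the incidence matrix, so that $Cx$ lists the differences $x_i-x_j$, one per edge. The Laplacian is $\mathcal L=C^TC$. Let $\mathcal B=\operatorname{diag}(b_{ii})$, where $b_{ii}=1$ if unit $i$ receives $\omega^r$ and $b_{ii}=0$ otherwise. Put $\mathcal H=\mathcal L+\mathcal B$.

**Assumption 1.** The graph is fixed, undirected and connected, and $\mathcal B\ne0$.

Then $Cx=0$ only for constant $x$, so $\mathcal L$ has kernel $\mathbb R\mathbf 1$ and $\mathcal H$ is positive definite. Let $\lambda_2$ be the least positive eigenvalue of $\mathcal L$, and let $\lambda_m\le\lambda_M$ be the extreme eigenvalues of $\mathcal H$. By the spectral theorem, for $x\perp\mathbf 1$ and any $y$,

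$$\|Cx\|\ge\sqrt{\lambda_2}\,\|x\|,\qquad \|\mathcal Lx\|\ge\lambda_2\|x\|,\qquad \|\mathcal H^{1/2}y\|\ge\sqrt{\lambda_m}\,\|y\|. \tag{2}$$

For $0\le\eta\le1$, let $S_\eta$ apply $z\mapsto\operatorname{sign}(z)|z|^\eta$ to each coordinate. Thus $S_1$ is the identity and $S_0=\operatorname{sign}$.

**Lemma 1.** Let $M$ be a matrix and $k,\sigma>0$. Suppose that a locally absolutely continuous $x(t)$ satisfies

$$\dot x=-kM^TS_\eta(Mx)+d\ \text{ a.e.},\qquad \|Mx\|\ge\sigma\|x\|.$$

Put $r=\|x\|$ and $c=k\sigma^{1+\eta}$.

(a) If $\eta=1$, then $r(t)\le e^{-ct}r(0)+\int_0^te^{-c(t-s)}\|d(s)\|\,ds$.

(b) If $\eta<1$, and $\|d\|\le\delta r^\eta$ wherever $r>0$ for a constant $\delta<c$, then $x(t)=0$ for $t\ge \dfrac{r(0)^{1-\eta}}{(1-\eta)(c-\delta)}$.

*Proof.* We have $z^TS_\eta(z)=\sum_l|z_l|^{1+\eta}\ge\|z\|^{1+\eta}$, because $|z_l|^{1+\eta}\ge z_l^2$ when $\|z\|=1$. Taking $z=Mx$ in $r\dot r=x^T\dot x$ gives

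$$\dot r\le-cr^\eta+\|d\|\quad\text{a.e. where } r>0.$$

For $\eta=1$ this also holds a.e. where $r=0$, since $\dot r=0$ a.e. there. Multiplying by $e^{ct}$ and integrating gives (a). In (b), $r^{1-\eta}$ decreases at rate at least $(1-\eta)(c-\delta)$ on every interval where it is positive. So it reaches zero by the stated time and cannot leave zero. ∎

### 3.2 Distributed asymptotic control scheme

In vector form, the scheme [1, (6)–(7)] is

$$\hat E=E+q,\qquad \dot q=-\alpha q-\beta\mathcal L\hat E-v,\qquad \dot v=\alpha\beta\mathcal L\hat E,\qquad q(0)=v(0)=0, \tag{3a}$$

$$\dot{\hat P}=-\kappa\mathcal L\hat P,\qquad \dot\omega^*=-\kappa(\mathcal L\omega^*+\mathcal B\Delta\omega). \tag{3b}$$

**Theorem 1.** Let Assumption 1 hold and $\alpha,\beta,\kappa>0$. Every solution of (1) and (3) satisfies

$$\|\Delta P(t)\|\le e^{-\kappa\lambda_2t}\|\Delta P(0)\|,\qquad \|\Delta\omega(t)\|\le e^{-\kappa\lambda_mt}\|\Delta\omega(0)\|, \tag{4}$$

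$$\|\Delta E(t)\|\le e^{-\beta\lambda_2t}\|\Delta E(0)\|+\int_0^te^{-\beta\lambda_2(t-s)}\|\Pi\dot E(s)\|\,ds. \tag{5}$$

If the solution is defined on $[0,\infty)$ and $\gamma=\sup_t\|E(t)\|_\infty<\infty$, then $\Delta E\to0$. In particular, Problem 1 is then solved and $\lim_{t\to\infty}|\hat E_i-E_a|\le\gamma/(\beta\lambda_2)$.

*Proof.* By (3a), $\frac{d}{dt}(v+\alpha q)=-\alpha(v+\alpha q)$. Hence $v+\alpha q\equiv0$ and $\dot q=-\beta\mathcal L\hat E$. Since $\mathbf 1^T\mathcal L=0$, both $\Delta E=q+\Pi E$ and $\Delta P$ stay orthogonal to $\mathbf 1$. The errors obey

$$\Delta\dot P=-\kappa\mathcal L\Delta P,\qquad \Delta\dot\omega=-\kappa\mathcal H\Delta\omega,\qquad \Delta\dot E=-\beta\mathcal L\Delta E+\Pi\dot E,$$

where the middle equation is the difference of the two in (3b). By (2), Lemma 1(a) applies with $M=C$, $\mathcal H^{1/2}$ and $C$, respectively. This gives (4) and (5).

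For the limit, we claim that each $E_i$ is eventually monotone. This is clear if $\tau_i<\infty$. Otherwise consider the factors of $P_i$ in (1). The continuous function $\hat E_i$ never vanishes. The SoC $E_i$ solves a scalar homogeneous linear equation, so it keeps its sign. The estimate $\hat P_i$ is a finite sum of real exponentials, so its sign is eventually constant. This proves the claim. As $E$ is bounded, $\int_0^\infty\|\dot E\|\,dt<\infty$, and the integral in (5) tends to zero by dominated convergence. ∎

**Remark 1.** The combination $v+\alpha q$ occurs, shifted by input terms, in the change of variables of [2]. Under the initialization of [1] it vanishes, so (3a) is exactly the estimator of [3] and $\hat E$ does not depend on $\alpha$. This explains the insensitivity to $\alpha$ observed in [1, Case 3]. The equation for $\Delta\dot\omega$ is already in [1].

**Remark 2.** The constant in [2, Corollary 4.1] is $\gamma'=\operatorname{ess\,sup}\|\Pi\dot E\|$, whereas [1] prints the supremum of $E$. Theorem 1 covers both readings, since (5) gives

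$$\|\Delta E(t)\|\le e^{-\beta\lambda_2t}\|\Delta E(0)\|+\frac{\gamma'}{\beta\lambda_2}.$$

This is the useful bound during discharge, which cannot last forever. Indeed, suppose that $P_a>0$, all $E_i(0)>0$, and the allocation law holds on $[0,\infty)$. Then $E$ and $\hat E$ are positive with equal sums, so $\sum_iE_i/\hat E_i\ge1$. Eventually all $\hat P_i\ge P_a/2$, and then $\sum_i\dot E_i\le-P_a/7200$, contradicting positivity. This is why Section 2 allows disconnection.

### 3.3 Distributed finite-time control scheme

In vector form, the scheme [1, (8)–(9)] is

$$\hat E=E+\mathcal Lq,\qquad \dot q=-\alpha S_0(\mathcal L\hat E), \tag{6a}$$

$$\dot{\hat P}=-\beta_1C^TS_\eta(C\hat P),\qquad \dot\omega^*=-\beta_2S_0(\mathcal L\omega^*+\mathcal B\Delta\omega). \tag{6b}$$

As in the proof in [1], $P_\Sigma$ denotes a bound on the output powers. Let $w=\omega^*-(\omega^r+P_a)\mathbf 1$ be the error of the nominal frequency, so that $\Delta\omega=w-\Delta P$.

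**Theorem 2.** Let Assumption 1 hold, and let $0\le\eta<1$, $\beta_1,\beta_2>0$ and $\alpha>\frac{\sqrt nP_\Sigma}{3600\lambda_2}$. Along every solution of (1) and (6) with $|P_i|\le P_\Sigma$ for all $i$, Problem 1 is solved in finite time. Precisely, $\Delta P=0$ for $t\ge T_P$, $\Delta E=0$ for $t\ge T_E$, and $\omega_i=\omega^r$, $\omega_i^*=\omega^r+P_a$ for $t\ge T_\omega$, where

$$T_P=\frac{\|\Delta P(0)\|^{1-\eta}}{(1-\eta)\beta_1\lambda_2^{(1+\eta)/2}},\qquad T_E=\frac{\|\Delta E(0)\|}{\alpha\lambda_2-\sqrt nP_\Sigma/3600},$$

$$T_\omega=T_P+\sqrt{\frac{\lambda_M}{\lambda_m}}\left(\frac{\|w(0)\|}{\beta_2}+\sqrt n\,T_P\right).$$

*Proof.* Since $C\mathbf 1=0$, both $\Delta P$ and $\Delta E=\mathcal Lq+\Pi E$ stay orthogonal to $\mathbf 1$. They obey

$$\Delta\dot P=-\beta_1C^TS_\eta(C\Delta P),\qquad \Delta\dot E=-\alpha\mathcal LS_0(\mathcal L\Delta E)+\Pi\dot E .$$

By (2), Lemma 1(b) with $M=C$ and $\delta=0$ gives $T_P$. With $M=\mathcal L$, exponent $0$ and $\delta=\sqrt nP_\Sigma/3600$, it gives $T_E$.

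For $t\ge T_P$ we have $\Delta\omega=w$, so $\dot w=-\beta_2S_0(\mathcal Hw)$. Thus $x=\mathcal H^{1/2}w$ obeys

$$\dot x=-\beta_2\mathcal H^{1/2}S_0(\mathcal H^{1/2}x).$$

By Lemma 1(b), $x$ vanishes from time $T_P+\|x(T_P)\|/(\beta_2\sqrt{\lambda_m})$ on. This time is at most $T_\omega$, because $|\dot w_i|\le\beta_2$ gives $\|x(T_P)\|\le\sqrt{\lambda_M}\,(\|w(0)\|+\sqrt n\beta_2T_P)$. ∎

**Remark 3.** The hypothesis $\beta_2>\phi=\|\dot{\hat P}(0)\|_\infty$ in [1] serves to track a moving target. The target stops at $T_P$, so the usual cascade argument makes the hypothesis unnecessary. Waiting also avoids a gap: the proof in [1] replaces $\mathcal L\omega^*+\mathcal B\Delta\omega$ by $\mathcal H\Delta\omega$, although the two differ by $\mathcal L\hat P$. The quantity $\|x\|^2=w^T\mathcal Hw$ is the customary Lyapunov function of [7] and [1].

## 4. Some Exactly Solvable Cases

This section is not needed for Theorems 1 and 2. It compares our settling times with formulas (10), (12) and (14) in the proof of [1, Theorem 2]. Our $T_E$ is half of [1, (14)]. The other two formulas cannot be kept. Since (6b) does not involve the SoCs, we consider its solutions on $[0,\infty)$.

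### 4.1 Case 1. Two units

Take two units joined by an edge, with $b_{11}=1$ and $b_{22}=0$. Then $\lambda_2=2$ and $\lambda_M=(3+\sqrt5)/2$.

While $D=\hat P_1-\hat P_2$ is positive, $\dot D=-2\beta_1D^\eta$. So $D$ first vanishes at time $D(0)^{1-\eta}/(2\beta_1(1-\eta))$, which equals our $T_P$. Formula [1, (10)] gives the smaller value $2^{-(1+\eta)/2}T_P$.

Next take $\Delta P(0)=0$ and $w(0)=\mathbf 1$, so that $\phi=0$. As $|\dot w_i|\le\beta_2$, restoring the frequency takes time at least $1/\beta_2$. Formula [1, (12)] gives the smaller value $1/(\beta_2\sqrt{\lambda_M})$.

### 4.2 Case 2. Any network with the original frequency gain

Here $\phi=\|\beta_1C^TS_\eta(C\hat P(0))\|_\infty$, evaluated with $\operatorname{sign}(0)=0$. We follow the largest error, a familiar method for signum protocols [8, 10].

**Proposition 1.** Let Assumption 1 hold, and let $0\le\eta<1$, $\beta_1,\beta_2>0$ and $\beta_2\ge\phi$. For a solution of (6b), let $t_P\le T_P$ be the first time at which $\Delta P=0$. The earliest time from which both $\Delta\omega=0$ and $w=0$ hold is

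$$T=\max\{t_P,\ \|w(0)\|_\infty/\beta_2\}.$$

*Proof.* No earlier time works, since $\Delta P=w-\Delta\omega$ and $|\dot w_i|\le\beta_2$.

For the converse, let $F=\max_if_i$ with $f$ locally absolutely continuous, and let $J(t)$ be the set of maximizing indices. At a.e. $t$ we have $\dot F=\dot f_i$ for all $i\in J(t)$, because $F-f_i$ has a minimum at $t$ (compare [10, Lemma 1]).

First take $f=\hat P-p$, where $p(t)$ is either $\hat P(t+h)$ with $h\ge 0$ or the constant $\hat P(0)$. In both cases $\dot p=-\beta_1C^TS_\eta(Cp)+g$, with $\|g\|_\infty=0$ or $\phi$, respectively. Sum $\dot f_i$ over $J$. Edges inside $J$ cancel. An edge from $i\in J$ to $j\notin J$ has $\hat P_i-\hat P_j>p_i-p_j$ and contributes at most zero. Hence $\dot F\le\|g\|_\infty$, and the same holds for $-f$. The two choices of $p$ give

$$\|\hat P(t+h)-\hat P(t)\|_\infty\le\|\hat P(h)-\hat P(0)\|_\infty\le\phi h .$$

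By Lemma 1(b), $\Delta P=0$ from $t_P$ on. Therefore $\|\Delta P(t)\|_\infty\le\rho(t):=\beta_2\max\{T-t,0\}$.

Now take $f=w$ and consider a time with $F>\rho$. By Assumption 1, some $i\in J$ has a neighbour outside $J$ or has $b_{ii}=1$. For this $i$, the argument of the sign in (6b) is

$$\sum_{j\text{ adjacent to }i}(w_i-w_j)+b_{ii}(w_i-\Delta P_i)>0 .$$

Thus $\dot F=-\beta_2\le\dot\rho$ a.e. where $F>\rho$. Since $F(0)\le\rho(0)$, we get $F\le\rho$ at all times. The same argument applies to $-w$, so $w=\Delta\omega=0$ for $t\ge T$. ∎

## 5. Conclusions

Under the hypotheses of [1], both convergence theorems follow from Lemma 1, once a redundant state is removed from the asymptotic scheme and the finite-time frequency loop is examined after power agreement. Any positive frequency gain gives finite-time restoration. With the gain required in [1], the frequency loop settles as early as its speed limit and the power estimator permit. As in [1], the bound $|P_i|\le P_\Sigma$ is assumed. Deriving it from the initial data is a separate question.

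## References

[1] Y. Zhang, Z. Liu, F. Wang and Z. Chen. Distributed secondary frequency control and SoC balance for droop-controlled BESSs with a unified SoC relative variation rate. arXiv:2609.19055, 2026.

[2] S. S. Kia, J. Cortés and S. Martínez. Dynamic average consensus under limited control authority and privacy requirements. *Int. J. Robust Nonlinear Control* 25, 2015. Numbering as in arXiv:1401.6463.

[3] D. P. Spanos, R. Olfati-Saber and R. M. Murray. Dynamic consensus on mobile networks. *IFAC World Congress*, 2005.

[4] J. George and R. A. Freeman. Robust dynamic average consensus algorithms. *IEEE Trans. Automat. Control* 64, 2019.

[5] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch and S. Martínez. Tutorial on dynamic average consensus: the problem, its applications, and the algorithms. *IEEE Control Syst. Mag.* 39, 2019. arXiv:1803.04628.

[6] L. Wang and F. Xiao. Finite-time consensus problems for networks of dynamic agents. *IEEE Trans. Automat. Control* 55, 2010.

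[7] Y. Cao and W. Ren. Distributed coordinated tracking with reduced interaction via a variable structure approach. *IEEE Trans. Automat. Control* 57, 2012.

[8] Y. Cao, W. Ren and Z. Meng. Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking. *Systems Control Lett.* 59, 2010.

[9] L. Bungert and M. Burger. Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. *J. Evol. Equ.* 20, 2020. Numbering as in arXiv:1906.09856.

[10] M. Li, H. Wang and D. Li. From control to opinion dynamics: signum consensus protocol on arbitrary weighted directed graphs. arXiv:2509.06080, 2025.
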